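# On the Margin and Training Time of Unsaturated Multi-head Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin-based guarantees for gradient descent on multi-head attention keep the heads near their initialization, whereas selecting a rare token calls for a saturated softmax. We ask how much is lost when every head is, or starts, unsaturated but the number of heads is unlimited. Measuring saturation by the range of the softmax logits, we show that a constant margin at range $\Gamma$ always leaves margin $\exp(-O(e^{(\Gamma-b)/2}))$ at range $b\ge1$, and that this is sharp. The extremal task is to check that all keywords from a list occur in a context of length $T$. One head of range $\log T+O(1)$ solves it with constant margin. At range $b$, the best margin and the best tangent-kernel margin are $\exp(-\Theta(\sqrt{Te^{-b}}))$. Gradient descent from zero output or a small decoder needs $\exp(\Theta(\sqrt{Te^{-b}}))$ steps, even with the best number of heads and the best initial weights. With polynomially many Gaussian heads, the training time falls from $\exp(T^{1/2-o(1)})$ to polynomial when the initial variance reaches order $\log T$.

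## 1 Introduction

A useful way to analyze a multi-head attention (MHA) layer is to treat its heads like the neurons of a wide network. Deora, Ghaderi, Taheri and Thrampoulidis (2024) used this analogy to carry the theory of Ji and Telgarsky (2020) and Taheri and Thrampoulidis (2023) over to attention. Suppose that the neural tangent kernel (NTK) features at initialization separate the data with margin $\gamma$. They show that gradient descent (GD) then trains and generalizes at a rate governed by $\gamma^{-2}$, once the number of heads is large compared with $\gamma^{-6}$.

In their Section 5.3, they also construct a head that obtains a large margin by saturating its softmax, and they find that it lies too far from initialization for their theorems to apply. This excludes one construction. It leaves room for many unsaturated heads, combined with signs, to do the work of the saturated one. We therefore ask:

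> If a saturated head separates the data with constant margin, what margin and what training time remain available when all heads are, or start, unsaturated, but there may be arbitrarily many?

In this work we determine both quantities up to constant factors in the exponent.

**Contributions.** Section 2 defines the *logit range* of a head as the largest difference between two logits in the same row.

Section 4 gives general bounds. Suppose every head of range about $b$ is weakly correlated with the label. Then every initialization of that range has a small NTK margin (Proposition 1), and joint training of attention and decoder stalls for every number of heads (Theorem 1). Conversely, margin $g$ at range $\Gamma$ implies margin $(g/6)^{7e^{(\Gamma-b)/2}}$ at range $b\geq 1$, in every dimension and at every context length (Theorem 2).

Section 5 shows that these bounds meet on a noiseless task with orthonormal tokens (Theorem 3). For bounded logits, the margin is $e^{-\Theta(\sqrt T)}$ and the training time is $e^{\Theta(\sqrt T)}$, although a single head has constant margin. Thus the obstacle met by Deora et al. can be an obstacle for GD itself. We also locate the order of the variance at which Gaussian initialization overcomes it (Corollary 2). Finally, we give a training set of polynomial size on which GD stalls for $\exp(\widetilde\Omega(T^{1/6}))$ steps (Proposition 5).

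Section 6 sketches the arguments and Section 7 discusses their limits. The appendix contains complete proofs.

**Related work.** Bounded logits spread attention over the context and limit the influence of each token (Hahn, 2020; Veličković et al., 2024). Such sensitivity estimates give margin bounds that are polynomial in $T$, whereas ours are exponential. Hsu and Xu (2026) and Rajaraman et al. (2026) use the rational form of attention to bound the number of heads needed for Boolean functions. We leave that number free.

On the training side, Arda et al. (2026) give finite-time guarantees near initialization. Petit et al. (2026) show that the infinite-head flow is globally optimal if it converges, and Makkuva et al. (2024) exhibit local minima near small initializations on Markov data. The closest work is that of Han and Ghoshdastidar (2026), on detecting one unknown symbol out of $d$. They show that $O(\sqrt d)$ frozen heads, chosen independently of the target, fail when the decoder norm is at most $d^{1/4}$, while staged GD from zero succeeds. Our lower bounds allow any number of heads, weights chosen with knowledge of the task, exponentially large decoders, and joint training. The statistical-query lower bound of Chen and Li (2024) concerns a family of targets with many heads. Our target is one fixed head, and GD learns the task quickly from a larger initialization.

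Several ingredients come from elsewhere. The hard distribution adapts the dual polynomial for OR (Špalek, 2008), moment matching for support estimation (Wu and Yang, 2019), and lower bounds for gapped majority and surjectivity (Bouland et al., 2017; Bun et al., 2018; Bun and Thaler, 2019). The small training set uses the quadratic counts of Minsky and Papert (1969). That weak initial correlation impedes GD is a theme of Shalev-Shwartz et al. (2017) and Abbe et al. (2022). The margin transfer combines continuation through a zero-free region (Barvinok, 2016) with classical rational interpolation (Walsh, 1935).

## 2 Preliminaries

**Notation.** The softmax map is $\varphi$, applied to matrices row by row. Unmarked norms are Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants.

**Multi-head self-attention.** An input $X\in\mathbb R^{T\times d}$ has rows $x_t$ with $\|x_t\|\le1$, and $T\ge4$. We use the model of Deora et al.:
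$$
\Phi(X;\theta)=\frac1{\sqrt H}\sum_{h=1}^H\langle U_h,A(X;W_h)\rangle,\qquad A(X;W)=\varphi(XWX^\top)X .
$$
Here $\theta=(\widetilde W,\widetilde U)$ stacks the attention weights $W_h\in\mathbb R^{d\times d}$ and the decoders $U_h\in\mathbb R^{T\times d}$. Row $t$ of $A$ is $A_t$, and $B(\theta)=\max_h\|U_h\|$.

**Training.** Let $\mathcal D$ be a finitely supported distribution of pairs $(X,y)$ with $y=\pm1$. It may be a population or the empirical distribution of a training set. With $\ell(z)=\log(1+e^{-z})$, put
$$
L(\theta)=\mathbb E\,\ell(y\Phi(X;\theta)),\qquad \mathcal C(\theta)=\mathbb E\,y\Phi(X;\theta),\qquad \theta_{k+1}=\theta_k-\eta\nabla L(\theta_k).
$$

**Logit range, margin and correlation.** Extrema over examples are taken on the support of $\mathcal D$.

**Definition 1.** The *range* of $W$ is $\Delta(W)=\max_X\max_{t,s,s'}x_t^\top W(x_s-x_{s'})$, and the range of a layer is $\max_h\Delta(W_h)$. A layer has *margin $g$* if $\|\widetilde U\|\le1$ and $y\Phi(X;\theta)\ge g\sqrt T$ for all examples. Let $\gamma(b)$ be the supremum of the margins of layers of range at most $b$, over all $H$. The *correlation at range $b$* is
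$$
\varepsilon(b)=T^{-1/2}\sup_{\Delta(W)\le b}\big\|\mathbb E\,[yA(X;W)]\big\| .
$$

Note that $\Delta(W+V)\le\Delta(W)+2\|V\|$. For a layer of range at most $b$, convexity of $\ell$ and Cauchy–Schwarz give
$$
L(\theta)\ge\log2-\tfrac12\mathcal C(\theta),\qquad |\mathcal C(\theta)|\le\sqrt T\,\varepsilon(b)\,\|\widetilde U\| . \tag{1}
$$
In particular, $0\le\gamma(b)\le\varepsilon(b)\le1$.

The *NTK margin*, as in property P3 of a good initialization in Deora et al., is
$$
\gamma_{\rm ntk}(\theta)=\max_{\|\theta_\star\|\le\sqrt2}\ \min_{(X,y)}\ y\langle\nabla\Phi(X;\theta),\theta_\star\rangle .
$$
If $(\widetilde W,\widetilde U)$ has margin $g$, then $\gamma_{\rm ntk}(\widetilde W,0)\ge\sqrt{2T}\,g$.

## 3 Derivative and extrapolation bounds of softmax attention

We need two facts about the model. The first is a dimension-free form of the gradient and Hessian bounds of Deora et al.

**Lemma 1 (Gradient/Hessian bounds).** *For $\|V\|\le1$, the map $s\mapsto A(X;W+sV)$ and its first two derivatives have norms at most $\sqrt T$, $\sqrt T$ and $2\sqrt T$. Consequently, with $B=B(\theta)$,*
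$$
\|\nabla L(\theta)\|\le\sqrt T(1+B),\qquad \|\nabla^2L(\theta)\|_{\rm op}\le\tfrac T4(1+B)^2+\sqrt T(1+2B).
$$
*If $\widetilde U_0=0$, then GD on any data and with any step size satisfies*
$$
\|U_{h,k}\|\le\eta k\sqrt{T/H},\qquad \|W_{h,k}-W_{h,0}\|\le\eta^2k^2T/H. \tag{2}
$$

The second recovers a softmax with large logits from rescaled copies with smaller logits.

**Lemma 2 (Extrapolation).** *Let $\beta_1,\dots,\beta_N<\Gamma$ be distinct, and set*
$$
\rho_j=\tanh\frac{\Gamma-\beta_j}4,\qquad c_j=(1-\rho_j^2)\prod_{i\ne j}\frac{\rho_i(1-\rho_i\rho_j)}{\rho_i-\rho_j}.
$$
*For every real vector $z$ with $\max_s z_s-\min_s z_s\le1$,*
$$
\Big\|\varphi(\Gamma z)-\sum_{j}c_j\varphi(\beta_jz)\Big\|_1\le3\prod_j\rho_j .
$$

## 4 Main results

The results of this section hold for every $\mathcal D$. Their proofs are in Appendix B.

### 4.1 Lower bounds on training time

Weak correlation of the heads forces weak correlation of their tangent features.

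**Proposition 1 (NTK margin).** *If $\theta$ has range at most $b$, then*
$$
\gamma_{\rm ntk}(\theta)/\sqrt2\ \le\ \|\nabla\mathcal C(\theta)\|\ \le\ (1+2B(\theta))\sqrt{T\varepsilon(b+2)} .
$$

A small NTK margin does not by itself prevent fast training, since the heads might move and saturate. The next theorem excludes this.

**Theorem 1 (Plateau).** *Fix any $H,K\ge1$ and an initialization $\theta_0$ of range at most $b$. Put $B=B(\theta_0)$ and $\varepsilon=\varepsilon(b+4)$, and let $\eta\le1/(T(B+2)^2)$. Suppose that one of the following holds:*

*(a) $\Phi(X;\theta_0)=0$ for all examples, and $K^2\varepsilon\le1$;*

*(b) $(1+\log K)\big(\|\widetilde U_0\|^2+K\varepsilon\big)\le1/4$.*

*Then, for all $k\le K$,*
$$
\|\theta_k-\theta_0\|\le\tfrac34\qquad\text{and}\qquad L(\theta_k)\ge\log2-(B+2)\sqrt{T\varepsilon}.
$$

Case (a) includes zero decoders and heads paired with opposite decoders. It also includes the randomized first step of Deora et al. when its signs are balanced. Case (b) shows that the plateau survives perturbations of the decoder that are far larger than $\varepsilon$.

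**Remark 1 (Test loss).** With many heads, the conclusion extends to arbitrary samples and step sizes. Start from range $b$ and $\widetilde U_0=0$, and run $K$ steps on any training set. If $H\ge\eta^2K^2T$, then (1) and (2) show that the loss under $\mathcal D$ is at least $\log2-\frac12\eta KT\varepsilon(b+2)$.

### 4.2 Upper bounds on training time

Lowering the range to $b\geq1$ never destroys separability. The loss of margin is controlled by the difference between the two ranges.

**Theorem 2 (Margin transfer).** *Let $1\le b<\Gamma$. If a layer of range at most $\Gamma$ has margin $g>0$, then some layer of range at most $b$ has margin*
$$
(g/6)^{\,7e^{(\Gamma-b)/2}} .
$$

Replacing every head by $m$ copies, with decoders divided by $\sqrt m$, preserves both range and margin. So the layer in Theorem 2 may have as many heads as the next statement requires.

**Proposition 2 (Training from a margin).** *Suppose $(\widetilde W,\widetilde U_\star)$ has margin $g>0$. Let $K=\lceil4400/g^2\rceil$ and assume $H\ge K^2/g$. Then GD from $(\widetilde W,0)$ with $\eta=1/(4T)$ reaches $L\le1/10$ within $K$ steps.*

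## 5 Application to a keyword-coverage model

We now give data for which the bounds of Section 4 match. Proofs are in Appendix C.

**Data model.** Let $M\ge2$, and let $T\ge32M^2$ be a multiple of $2M$. There are $d=2M+1$ orthonormal patterns: queries $\nu_1,\dots,\nu_M$, keywords $\mu_1,\dots,\mu_M$, and a filler $\mu_0$.

The first half of the sequence is fixed and contains each query $T/(2M)$ times. The second half contains $m_j$ copies of keyword $j$, where $\sum_{j=1}^Mm_j\le T/4$, and is completed with fillers. Its order is arbitrary. The label is
$$
y=\begin{cases}+1&\text{if every keyword occurs},\\-1&\text{if at least }M/10\text{ keywords are missing}.\end{cases}\tag{KC}
$$
Sequences of neither kind are excluded.

### 5.1 Margin and training time

The task is easy for a saturated head in which each query looks for its own keyword.

**Proposition 3 (Expressivity).** *With a suitable decoder, the single head $W_\star=\log(200T)\sum_j\nu_j\mu_j^\top$ has margin $1/200$ on all of* (KC).

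For a suitable law of the counts, unsaturated heads are almost uncorrelated with the label.

**Proposition 4 (Hard distribution).** *There is an explicit distribution $\mathcal D_{T,M}$ on* (KC), *with equiprobable labels, such that for all $b\ge0$,*
$$
\varepsilon(b)\le20M\exp\Big(-\tfrac1{200}\min\big\{M,\sqrt{Te^{-b}}\big\}\Big).
$$

Call a run of GD *$b$-admissible* if:

- its initialization has range at most $b$ and $B=B(\theta_0)\le\sqrt T$;
- either its initial output is zero or $\|\widetilde U_0\|\le T^{-1/4}$;
- its step size is at most $1/(T(B+2)^2)$.

The number of heads is arbitrary, and the initialization may depend on the distribution.

**Theorem 3 (Sharp bounds).** *Let $T=32M^2$ and $\mathcal D=\mathcal D_{T,M}$. Let $b\ge1$ and suppose that $r:=\sqrt{Te^{-b}}\ge C\log T$. Then, with absolute implied constants:*

1. *The best margin at range $b$ is $\gamma(b)=e^{-\Theta(r)}$.*
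2. *The supremum of $\gamma_{\rm ntk}(\theta)$ over all layers with range at most $b$ and $B(\theta)\le\sqrt T$ is $e^{-\Theta(r)}$.*
3. *The least number of steps in which a $b$-admissible run reaches $L\le1/2$ is $e^{\Theta(r)}$.*

One distribution serves all ranges from $1$ to $\log T-2\log\log T-O(1)$. Property P1 of Deora et al., namely $\|\theta_h\|\le B_2$ for every head, implies range at most $2B_2$. Hence, on this task, every good initialization with constant $B_2$ has NTK margin $e^{-\Omega(\sqrt T)}$.

Varying $M$ and $T$ shows that the double exponential in Theorem 2 is the true worst case.

**Corollary 1 (Worst-case margin).** *For $b\ge1$ and $\Gamma\ge b+C$,*
$$
\inf\{\gamma(b):\ \mathcal D\text{ satisfies }\gamma(\Gamma)\ge1/200\}=\exp\big(-\Theta(e^{(\Gamma-b)/2})\big),
$$
*where the infimum runs over all dimensions and context lengths.*

### 5.2 Gaussian initialization

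The same algorithm succeeds, with no knowledge of the task, if its initial logits are large enough.

**Corollary 2 (Critical variance).** *Let $T=32M^2\to\infty$ and $\mathcal D=\mathcal D_{T,M}$. Draw all attention weights independently from $\mathcal N(0,\sigma^2)$, set $\widetilde U_0=0$, and take $\eta=1/(4T)$. Each statement below holds with probability tending to one.*

1. *If $\sigma^2=o(\log T)$ and $H\le T^{O(1)}$, then $L>1/2$ for $\exp(T^{1/2-o(1)})$ steps.*
2. *For every $a>0$ there is $C_a$ such that, if $\sigma^2\ge a\log T$ and $H\ge T^{C_a}$, then GD reaches $L\le1/10$ within $T^{C_a}$ steps.*

### 5.3 Is a large training set needed?

The probabilities of $\mathcal D_{T,M}$ are rational, so it is an empirical distribution, but of a very large training set. A plateau also occurs at polynomial sample size, with a weaker exponent. We keep the sequence format and change the counts and labels.

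**Proposition 5 (Small training set).** *Let $q=\lfloor\sqrt{M/\log_2(2M)}\rfloor\ge3$ and $b\geq0$. Let $T\ge18e^bM^3$ be a multiple of $2M$. There is a training set of at most $MT/2$ examples on which one head of range $\log(4MT)$ has margin $1/(12M)$, and whose empirical distribution satisfies $\varepsilon(b)\le24\cdot2^{-q}$.*

Fix $b$, apply the proposition at range $b+4$ with $T=18\lceil e^{b+4}\rceil M^3$, and let $M$ grow. There are $O(T^{4/3})$ examples, and one head has margin $\Omega(T^{-1/3})$. Yet Theorem 1, with $K=\lfloor2^{q/4}\rfloor$, keeps the training loss of every $b$-admissible run above $1/2$ for $\exp(\widetilde\Omega(T^{1/6}))$ steps.

## 6 Proof sketch of Sections 4 and 5

### 6.1 Margin analysis

Fix all keyword counts but one. The output of a head is then a ratio of affine functions of the remaining count. At range $b$, its pole lies at distance $\Omega(Te^{-b})$ from the origin. Extrapolating this function to count $0$ from the counts $1+i^2$ gains a constant factor for each node closer to the origin than the pole. There are about $\sqrt{Te^{-b}}$ such nodes.

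The positive and negative parts of the extrapolation error define two laws for a count. Only one of them charges zero, and unsaturated heads barely distinguish them. Drawing $M$ independent counts from either law produces the two classes. The weights decay like $e^{-i^2/(2M)}$, so the keywords fit in a context of length $O(M^2)$.

For the opposite bound, the log-odds that a softmax assigns to a set of tokens, viewed as a function of the logit scale, map a complex strip into itself. Interpolation in this strip gives Lemma 2, and its coefficients become decoder weights.

### 6.2 Training analysis

Near initialization, the loss cannot fall appreciably below $\log2$. The descent inequality charges each squared step length to a decrease in loss, so a run that starts at $\log2$ hardly moves. A run with a small nonzero decoder may start higher. In that case, convexity in the decoder bounds the *sum over time* of the excess losses by roughly $\|\widetilde U_0\|^2/\eta$. This limits the path length to about $\|\widetilde U_0\|\sqrt{\log K}$, which remains small for exponentially many steps.

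## 7 Concluding remarks

Additional heads can always restore separability at a smaller logit range, but they cannot restore the margin. In the worst case, each unit of range removed multiplies $\log(1/\gamma)$ by about $\sqrt e$. On the keyword task, the same law governs the time taken by GD.

Theorem 1 does not cover large decoders with nonzero initial output, step sizes beyond the descent range, or normalized and adaptive updates. It would be interesting to know which of these escape the plateau. We also do not know the best exponent for training sets of polynomial size, where Proposition 5 gives $1/6$.

## Appendix A. Softmax calculations

### A.1 Proof of Lemma 1

Fix a row $t$ and a unit vector $u$. Regard $v_i=u^\top x_i$ and $\xi_i=x_t^\top Vx_i$ as random variables under the attention distribution of that row. Both lie in $[-1,1]$. The function $u^\top A_t(X;W+sV)$ and its first two derivatives equal
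$$
\mathbb Ev,\qquad \operatorname{Cov}(v,\xi),\qquad \mathbb E[(v-\mathbb Ev)(\xi-\mathbb E\xi)^2].
$$
Their moduli are at most $1$, $1$ and $2$. Summing squares over rows proves the first claim.

It follows that $\|\nabla_{U_h}\Phi\|\le\sqrt{T/H}$ and $\|\nabla_{W_h}\Phi\|\le\sqrt{T/H}\,\|U_h\|$. The Hessian of $\Phi$ is block diagonal over heads. In a unit direction $(V_U,V_W)$ of block $h$, its quadratic form has modulus at most
$$
\sqrt{T/H}\,\big(2\|V_U\|\|V_W\|+2\|U_h\|\|V_W\|^2\big)\le\sqrt T(1+2B).
$$
The bounds on $L$ follow from $|\ell'|\le1$ and $0\le\ell''\le1/4$. Summing the two per-head gradient bounds along the iterates gives (2). ∎

### A.2 Proof of Lemma 2

Shift $z$ so that all $|z_s|\le1/2$. By duality, it suffices to bound the error for $f(\beta)=\langle v,\varphi(\beta z)\rangle$, where $v$ is a sign vector.

We first construct a holomorphic $F$ on the strip $S=\{|\operatorname{Im}\beta|<\pi\}$ such that
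$$
\operatorname{Re}F\ge0\ \text{ on }S,\qquad |F|=1\ \text{ and }\ \operatorname{Im}F=f\ \text{ on }\mathbb R .
$$
If $v$ is constant, take $F=\pm i$. Otherwise, the sums $Z_\pm(\beta)=\sum_{v_s=\pm1}e^{\beta z_s}$ have positive real part on $S$. Thus $g=\operatorname{Log}Z_+-\operatorname{Log}Z_-$ maps $S$ into $S$, and $\omega=\tanh(g/4)$ maps $S$ into the unit disc. On the real line, $\omega$ is real and $f=\tanh(g/2)=2\omega/(1+\omega^2)$. So $F=(1+i\omega)/(1-i\omega)$ has the required properties.

Now regard $F$ as a function on the disc through the conformal coordinate $\zeta=\tanh((\Gamma-\beta)/4)$. Let $\mathcal B(\zeta)=\prod_j(\rho_j-\zeta)/(1-\rho_j\zeta)$, which has modulus one on the unit circle. For $0<\tau<1$ put $F_\tau(\zeta)=F(\tau\zeta)$. The residue theorem, applied to $\mathcal B(0)F_\tau(\zeta)/(\zeta\mathcal B(\zeta))$, gives
$$
F(0)-\sum_jc_jF_\tau(\rho_j)=\mathcal B(0)\int F_\tau\overline{\mathcal B},
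$$
where the integral is the average over the circle. Since $F_\tau=2\operatorname{Re}F_\tau-\overline{F_\tau}$, the mean value property yields
$$
\Big|\int F_\tau\overline{\mathcal B}\Big|\le2\operatorname{Re}F(0)+|F(0)\mathcal B(0)|\le3 .
$$
Let $\tau\to1$ and take imaginary parts. As the $c_j$ are real and $\mathcal B(0)=\prod_j\rho_j$, the lemma follows. ∎

## Appendix B. Training and margin analysis

### B.1 Proof of Proposition 1

The first inequality holds because a minimum over examples is at most the average. For the second, write $\varepsilon=\varepsilon(b+2)\le1$. By definition, $\|\nabla_{\widetilde U}\mathcal C\|\le\sqrt T\varepsilon$.

For unit matrices $U,V$, let
$$
f(s)=T^{-1/2}\,\mathbb E\,y\langle U,A(X;W_h+sV)\rangle .
$$
On $[-1,1]$ we have $|f|\le\varepsilon$, and Lemma 1 gives $|f''|\le2$. Taylor's formula at $\pm s$ gives $|f'(0)|\le\varepsilon/s+s$ for $0<s\le1$. Hence $|f'(0)|\le2\sqrt\varepsilon$, and so
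$$
\|\nabla_{W_h}\mathcal C\|\le2\|U_h\|\sqrt{T\varepsilon/H}.
$$
Summing squares over heads completes the proof. ∎

### B.2 Proof of Theorem 1

Write $L_j=L(\theta_j)$ and $s_j=\|\theta_{j+1}-\theta_j\|$. On the unit ball about $\theta_0$, the range is at most $b+2$ and $B(\theta)\le B+1$. On that ball, Lemma 1 gives
$$
\|\nabla L\|\le\sqrt T(B+2),\qquad \|\nabla^2L\|_{\rm op}\le T(B+2)^2 .
$$
Since $T\ge4$, a step from any point of the ball has length at most $1/4$.

We argue by induction on $k\le K$. Suppose $\theta_0,\dots,\theta_{k-1}$ lie within $3/4$ of $\theta_0$. Then the path up to $\theta_k$ lies in the unit ball, and the descent inequality gives
$$
s_j^2\le2\eta(L_j-L_{j+1}),\qquad j<k. \tag{3}
$$

*Case (a).* Put $\delta=2(B+2)\sqrt{T\varepsilon}$. Proposition 1 gives $\|\nabla\mathcal C\|\le\delta$ on the ball. Since $\mathcal C(\theta_0)=0$, inequality (1) gives
$$
L_k\ge\log2-\tfrac\delta2\|\theta_k-\theta_0\|.
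$$
Also $L_0=\log2$. By Cauchy–Schwarz and (3),
$$
\|\theta_k-\theta_0\|^2\le2\eta k(\log2-L_k)\le\eta k\delta\,\|\theta_k-\theta_0\| .
$$
Thus $\|\theta_k-\theta_0\|\le\eta k\delta\le k\sqrt\varepsilon/2\le1/2$. Both conclusions follow.

*Case (b).* Here $\|\widetilde U\|\le2$ on the ball. By (1),
$$
e_j:=L_j-\log2+\sqrt T\varepsilon\ge0,\qquad j\le k,
$$
which already implies the stated loss bound. The loss is convex in $\widetilde U$ and equals $\log2$ at $\widetilde U=0$. Therefore $\langle\nabla_{\widetilde U}L(\theta_j),\widetilde U_j\rangle\ge L_j-\log2$. Using (3),
$$
\|\widetilde U_{j+1}\|^2\le\|\widetilde U_j\|^2-2\eta(L_j-\log2)+s_j^2\le\|\widetilde U_j\|^2-2\eta(L_{j+1}-\log2).
$$
Telescoping, and using $2\eta\sqrt T\le1$, we obtain $2\eta\sum_{j=1}^ke_j\le\|\widetilde U_0\|^2+k\varepsilon$. Summation by parts now gives
$$
\sum_{j=1}^{k-1}j\,s_j^2\le2\eta\sum_{j=1}^{k-1}j(e_j-e_{j+1})\le2\eta\sum_{j=1}^{k-1}e_j\le\|\widetilde U_0\|^2+K\varepsilon .
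$$
By Cauchy–Schwarz,
$$
\|\theta_k-\theta_0\|\le s_0+\Big(\sum_{j=1}^{k-1}\frac1j\Big)^{1/2}\Big(\sum_{j=1}^{k-1}j\,s_j^2\Big)^{1/2}\le\frac14+\frac12 .
$$
This closes the induction. ∎

### B.3 Proof of Theorem 2

Put $\lambda=e^{(\Gamma-b)/2}\ge1$ and $N=\lceil\lambda\log(6/g)\rceil$. Apply Lemma 2 with $\beta_j=b-(j-1)/N\in(b-1,b]$. The inequality $\tanh u\le\exp(-2e^{-2u})$ gives $\rho_j\le e^{-1/\lambda}$. The error in the lemma is therefore at most $g/2$.

Replace each head $(W_h,U_h)$ by the $N$ heads
$$
\big(\beta_jW_h/\Gamma,\ \sqrt N\,c_jU_h\big),\qquad j=1,\dots,N.
$$
They have range at most $b$. Apply Lemma 2 to each row, with $z=XW_h^\top x_t/\Gamma$. If $u_{h,t}$ denotes row $t$ of $U_h$, the output changes by at most
$$
\frac g2\,H^{-1/2}\sum_{h,t}\|u_{h,t}\|\le\frac g2\sqrt T .
$$

It remains to normalize the decoder. The addition formula for $\tanh$ and the inequality $\coth u\le1+1/u$ give
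$$
|c_j|\le\prod_{i\ne j}\coth\frac{|i-j|}{4N}\le\frac{(5N)^{N-1}}{(j-1)!\,(N-j)!}\le\frac{(10N)^{N-1}}{(N-1)!}\le(10e)^N .
$$
The new decoder has norm at most $N(10e)^N\le60^N$. After division by $60^N$, the margin is at least
$$
\frac g2\,60^{-N}\ge\frac g{120}\Big(\frac g6\Big)^{\lambda\log60}\ge\Big(\frac g6\Big)^{7\lambda}.
$$
The last step uses $g\le1$, $\log60<4.1$ and $120<6^{2.7}$. ∎

### B.4 Proof of Proposition 2

This is the regret argument of Ji and Telgarsky (2020), applied to the decoder. By (2), each $W_h$ moves by at most $g/2$ during the first $K$ steps. By Lemma 1, $(\widetilde W_k,\widetilde U_\star)$ retains margin $g/2$. Hence $\bar U=8\widetilde U_\star/(g\sqrt T)$ satisfies $L(\widetilde W_k,\bar U)\le e^{-4}$.

Since $|\ell'|\le\min\{1,\ell\}$, we have $\|\nabla_{\widetilde U}L\|^2\le TL$. Convexity in the decoder then gives
$$
\|\widetilde U_{k+1}-\bar U\|^2\le\|\widetilde U_k-\bar U\|^2-\eta L(\theta_k)+2\eta e^{-4}.
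$$
Telescoping yields $\min_{k<K}L(\theta_k)\le2e^{-4}+256/(g^2K)<1/10$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Proposition 3

At a position holding $\nu_j$, the head $W_\star$ has two properties.

- **(Q1)** If keyword $j$ occurs, its copies receive attention at least $199/200$.
- **(Q2)** If keyword $j$ is missing, the fillers receive attention at least $1/4$.

Indeed, in the first case the other tokens receive at most $T/(200T)$. In the second case attention is uniform.

Give such a position the decoder row $\mu_j/80-\mu_0$, and give the second half zero rows. Under (Q1), the position contributes a number in $[1/140,1/80]$. Under (Q2), it contributes at most $-1/4$. The average over the first half is thus at least $1/140$ when $y=1$, and at most $1/80-1/40$ when $y=-1$.

So $y\Phi\ge T/280$. The decoder has norm less than $0.71\sqrt T$, and normalizing gives margin $1/200$. ∎

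### C.2 Proof of Proposition 4

**Step 1: two laws for a count.** For $0\le i\le M$, let
$$
k_i=1+i^2,\qquad \alpha_i=\prod_{l\ne i}\frac{k_l}{k_l-k_i},\qquad \psi[f]=f(0)-\sum_{i=0}^M\alpha_if(k_i).
$$
Thus $\psi[f]$ is the error at $0$ of Lagrange interpolation at the $k_i$. It vanishes on polynomials of degree at most $M$. The interpolation remainder formula gives
$$
\psi\Big[\frac1{k+a}\Big]=\frac1a\prod_{i=0}^M\frac{k_i}{k_i+a}.
$$
Compare this with the same formula for the two nodes $k_0=1$ and $k_1=2$. If $f$ is an affine function plus a multiple of $1/(k+a)$, then
$$
\psi[f]=\big(f(0)-2f(1)+f(2)\big)\prod_{i=2}^M\frac{k_i}{k_i+a}. \tag{4}
$$

We next bound the weights. The product $\prod_{l\ne i}|l^2-i^2|$ equals $M!^2$ for $i=0$, and $(M-i)!(M+i)!/2$ for $i\ge1$. Moreover,
$$
\prod_{l=0}^M(1+l^2)\le M!^2\,\frac{\sinh\pi}\pi,\qquad \frac{M!^2}{(M-i)!(M+i)!}=\prod_{l=1}^i\Big(1-\frac i{M+l}\Big)\le e^{-i^2/(2M)} .
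$$
Therefore
$$
\sum_{i=0}^M|\alpha_i|e^{i^2/(2M)}\le\frac{\sinh\pi}\pi\Big(1+2\sum_{i\ge1}\frac1{1+i^2}\Big)=\cosh\pi<12. \tag{5}
$$

View $\psi$ as a signed measure of total mass zero. Its positive and negative parts have a common mass $Z\in[1,13/2]$. Write $\psi=Z(P_--P_+)$, where $P_\pm$ are probability measures with disjoint supports. Then
$$
P_+(0)=0,\qquad P_+(1)>0,\qquad P_-(0)=1/Z>0.15 .
$$
By (5), both laws satisfy $\mathbb E\,e^{k/(2M)}\le1+12e^{1/4}\le e^3$. So, for at most $M$ independent counts, each drawn from either law,
$$
\Pr(\text{their sum exceeds }T/4)\le e^{3M-T/(8M)}\le e^{-M}. \tag{6}
$$

**Step 2: the distribution.** Draw $y$ uniformly. Draw $\mathbf m=(m_1,\dots,m_M)$ from $P_y^{\otimes M}$, conditioned on being a valid count vector for label $y$ in (KC). Order the second half uniformly at random. This defines $\mathcal D_{T,M}$.

The conditioning events have positive probability, since they contain the all-ones vector for $y=1$ and the zero vector for $y=-1$. By (6) and Hoeffding's inequality, their complements have probabilities at most
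$$
e^{-M}\quad(y=1),\qquad e^{-M}+e^{-M/200}\quad(y=-1). \tag{7}
$$

**Step 3: varying one count.** Fix $W$ with $\Delta(W)\le b$, a position $t$, and a unit vector $u$. A positive example contains every pattern, so $x^\top W(x'-x'')\le b$ for all patterns $x,x',x''$.

For counts with sum at most $T/2$, let $G(\mathbf m)$ be the average of $u^\top A_t(X;W)$ over the order of the second half. Then
$$
G(\mathbf m)=\sum_xp_x(\mathbf m)\,g_x(\mathbf m),\qquad g_x(\mathbf m)=\frac{\sum_se^{x^\top Wx_s}\,u^\top x_s}{\sum_se^{x^\top Wx_s}}. \tag{8}
$$
Here $p_x$ is the probability that position $t$ holds pattern $x$. Each $p_x$ is affine in $\mathbf m$, and $|g_x|\le1$. Set $G=0$ on all other count vectors.

Fix all counts except $k=m_j$, and suppose their sum is at most $T/4$. Since $k_M\le T/16$, formula (8) applies at $0$ and at every node. The denominator of $g_x$ is $D_0+kD_1$, where
$$
D_1=e^{x^\top W\mu_j}-e^{x^\top W\mu_0}.
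$$
If $D_1=0$, then $p_xg_x$ is a polynomial of degree at most two, and $\psi$ annihilates it. Otherwise, $p_xg_x$ is an affine function plus a multiple of $1/(k+a)$, with $a=D_0/D_1$. There are two cases.

- If $D_1>0$, each of the $T$ terms of $D_0$ is at least $e^{-b}D_1$, so $a\ge Te^{-b}$. Every factor of the product in (4) is at most $1$. It is at most $1/2$ whenever $(i+1)^2\le Te^{-b}$.
- If $D_1<0$, then $D_0$ includes at least $T/4$ filler terms, each at least $|D_1|$. So $a\le-T/4$, and every factor has modulus at most $1/3$.

Put $r_0=\min\{M,\sqrt{Te^{-b}}\}$. In both cases the product has modulus at most $2^{3-r_0}$. Since $\sum_x|p_xg_x|\le1$ at $k=0,1,2$, formula (4) gives
$$
|\psi[G]|\le32\cdot2^{-r_0}. \tag{9}
$$

**Step 4: varying all counts.** Change the laws of the $M$ counts from $P_+$ to $P_-$ one at a time. By (6), (9) and $Z\geq1$, each change alters $\mathbb EG$ by at most $32\cdot2^{-r_0}+2e^{-M}$. Since $|G|\le1$, conditioning alters an expectation by at most twice the corresponding probability in (7). Consequently,
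$$
|\mathbb E\,y\,u^\top A_t(X;W)|\le16M2^{-r_0}+(M+2)e^{-M}+e^{-M/200}\le20Me^{-r_0/200}.
$$
This holds for every row and every unit vector, which proves the proposition. ∎

### C.3 Proof of Theorem 3 and Corollary 1

Since $M\ge r/\sqrt{32}\ge r/e^2$ and $r\ge C\log T$, Proposition 4 gives
$$
\varepsilon(b+4)\le20Me^{-r/(200e^2)}\le e^{-r/2000}
$$
for large enough $C$. The upper bounds in parts 1 and 2 follow from (1) and Proposition 1. The assumption $r\ge C\log T$ absorbs their polynomial factors in $T$.

Take $K=\lfloor e^{r/8000}\rfloor$. Then $K^2\varepsilon(b+4)\le1$. Because $r\le\sqrt T$ and $r$ is large, we also have
$$
(1+\log K)\big(T^{-1/2}+K\varepsilon(b+4)\big)\le1/4 .
$$
Theorem 1 therefore applies to every $b$-admissible run. For $K$ steps, its loss is at least $\log2-(\sqrt T+2)\sqrt T\,e^{-r/4000}>1/2$.

Conversely, apply Theorem 2 to the head of Proposition 3. Here $\Gamma=\log(200T)$, so $e^{(\Gamma-b)/2}=\sqrt{200}\,r$. We obtain a layer of range at most $b$ with margin $e^{-O(r)}$. This proves the lower bounds in parts 1 and 2. After its heads are replicated, Proposition 2 supplies a $b$-admissible run that reaches loss $1/10$ in $e^{O(r)}$ steps. This proves Theorem 3.

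In Corollary 1, the lower bound is Theorem 2. For the upper bound, take
$$
M=\lfloor e^{(\Gamma-b)/2}/80\rfloor,\qquad T=32M^2\lfloor e^b\rfloor .
$$
Then $200T\le e^\Gamma$ and $Te^{-b}\ge M^2$. Propositions 3 and 4 give $\gamma(\Gamma)\ge1/200$ and $\gamma(b)\le20Me^{-M/200}$. ∎

### C.4 Proof of Corollary 2

The logits $x^\top W_hx'$, over all heads and pairs of patterns, are independent $\mathcal N(0,\sigma^2)$ variables. Also $d^2\le T$.

*Part 1.* By a union bound, with probability at least $1-1/T$ the initial range is at most $2\sigma\sqrt{2\log(2HT^2)}$. This is $o(\log T)$, so Theorem 3 applies with $r=T^{1/2-o(1)}$.

*Part 2.* Say that a head *serves* query $j$ if, in the row of $\nu_j$, the logit of $\mu_j$ exceeds all others by $\log(200T)$ and the filler has the largest remaining logit. Such a head satisfies (Q1) and (Q2) for that query.

The $d-1$ logits other than that of $\mu_j$ are all below $\sigma\sqrt{2\log T}$ with probability at least $1/2$. Given this event, the filler's is the largest with probability at least $1/d$. Hence a head serves $j$ with probability at least
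$$
p:=\frac1{2d}\Pr\Big(\mathcal N(0,1)\ge\sqrt{2\log T}+\frac{\log(200T)}{\sqrt{a\log T}}\Big)\ge T^{-O_a(1)} .
$$
By Chebyshev's inequality, with probability at least $1-4M/(pH)$ every query $j$ is served by $N_j\ge pH/2$ heads.

At positions holding $\nu_j$, give each of these heads the decoder row $\sqrt H(\mu_j/80-\mu_0)/N_j$. Set all other rows to zero. The contribution of a position is now an average over heads satisfying (Q1) and (Q2), so $y\Phi\ge T/280$ as in C.1. The decoder norm is at most $0.71\sqrt{2T/p}$. The initial attention weights thus admit margin $\sqrt{p/2}/200$, and Proposition 2 applies when $C_a$ is large enough. ∎

### C.5 Proof of Proposition 5

**The training set.** For $S\subseteq\{1,\dots,M\}$, consider the vector $(\sum_{s\in S}s^i)_{0\le i<q}$. It takes at most $(2M)^{q(q+1)/2}<2^M$ values, so two subsets share a vector. This is the usual pigeonhole argument for the Prouhet–Tarry–Escott problem. Subtracting their indicators gives a nonzero $(y_s)\in\{-1,0,1\}^M$ with
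$$
\sum_sy_ss^i=0\qquad(0\le i<q). \tag{10}
$$
For each $s$ with $y_s\ne0$, form a sequence with counts $m_j(s)=(s-j)^2$ and label $y_s$. Include all $T/2$ cyclic shifts of its second half, with multiplicity. The counts sum to at most $M^3\le T/4$, and keyword $s$ is the only one missing.

**Margin.** Use $W=\log(4MT)\sum_j\nu_j\mu_j^\top$. Take decoder row $y_j\mu_0$ at positions holding $\nu_j$, and zero elsewhere. On example $s$, query $s$ gives the fillers attention at least $1/4$, and every other query gives them at most $1/(8M)$. Thus $y_s\Phi\ge T/(16M)$. The decoder norm is at most $\sqrt{T/2}$, so the margin is at least $1/(12M)$.

**Correlation.** By (10) and the Vandermonde determinant, at least $q+1\ge4$ of the $y_s$ are nonzero. So any three patterns occur together in some example, and $\Delta(W)\le b$ again controls every row of pattern logits.

Averaging over cyclic shifts gives formula (8). Substitute $m_j=(s-j)^2$ and let $s$ be complex with $|s|\le2M$. Then
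$$
\sum_j|m_j(s)|\le9M^3\le Te^{-b}/2 .
$$
Let $D$ be the denominator of $g_x$ when all counts are zero. We have $D\ge Te^{-b}\max_{x'}e^{x^\top Wx'}$. On the disc, the denominator of $g_x$ therefore has modulus at least $D/2$, and its numerator has modulus at most $2D$. Also,
$$
\sum_x|p_x|\le1+\frac4T\sum_j|m_j|\le3.
$$
Hence $s\mapsto G(\mathbf m(s))$ is holomorphic and bounded by $12$ on the disc.

By Cauchy's estimates, its Taylor polynomial of degree $q-1$ has error at most $24\cdot2^{-q}$ for $|s|\le M$. By (10), that polynomial has zero correlation with the labels. Thus $|\mathbb E\,y\,u^\top A_t|\le24\cdot2^{-q}$ for every row and every unit vector. ∎
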